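# Markov Switching Can Raise the Current of Some Open TASEP If and Only If It Breaks Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the totally asymmetric simple exclusion process (TASEP) on a finite open lattice whose entry, hopping and exit rates are arbitrary functions of a common switching signal. The signal is a finite irreducible Markov chain that is not affected by the particles. We compare the stationary current with the one obtained when every rate is replaced by its mean. If the signal is reversible, then switching never increases the current, for any lattice length and any rates. If it is not reversible, then there are a lattice and rates for which the current does increase. The ratio of the two currents is at most $1+\kappa$, where $\kappa$ is an explicit measure of irreversibility of the signal. For a noisy clock the ratio is at most one plus the affinity of its cycle. The upper bounds extend to networks of tasks with a fixed precedence order, including rings and tandem queues with blocking. Exactly periodic signals are not covered.

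**Index Terms.** Entrainment, switched systems, exclusion process, detailed balance, Ross's conjecture, traffic systems.

## I. Introduction

Cars on a single lane, ribosomes on an mRNA molecule and jobs in a production line all move in one direction and cannot overtake. Their rates often follow an external signal, such as a traffic controller or a biochemical clock. A basic question is whether such a signal can deliver more throughput than constant rates with the same means.

Sadeghi, Al-Radhawi, Margaliot and Sontag [1] studied this question for the bottleneck
$$\dot x=\sigma(t)(1-x)-\lambda x. \tag{1}$$
They proved that switching $\sigma$ periodically between two values cannot beat the mean inflow; see also [2]. They proposed to analyze the gain of two larger models, the ribosome flow model (RFM) and the TASEP.

The RFM is now understood. After partial results in [3], Massas and Margaliot [4] showed that periodic rates never increase its production. Zhou [5] found that a nonlinear hindrance law can destroy this property. The RFM is only a mean-field approximation of the TASEP, however, and these results do not control the correlations between particles. For master equations, Katz et al. [6] showed that the gain vanishes to first order in the amplitude. The TASEP with traffic lights [7], [8] or randomly switching defects [9], [10] has been studied mainly by simulation and mean-field approximation.

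Queueing theory has a parallel question, going back to Ross [11]. Rolski [12] proved that a constant arrival rate minimizes the mean workload of a single server. Fond and Ross [13] treated a loss system with one place and a two-state signal, which is (1) with random switching. Heyman [14] showed that the analogous statement can fail for other loss systems. See [15] for further comparison results.

Here we let all the rates of the TASEP depend on one finite Markov chain, with any coordination between them. We determine exactly which chains are capable of increasing the current: they are the ones that violate detailed balance.

In traffic terms, a road that flips between two arbitrary signal plans after exponential holding times never carries more than the averaged road. In translation, a resource that fluctuates at equilibrium, independently of the ribosomes, cannot raise protein production. A driven clock can raise it, but only by a factor limited by the free energy that the clock dissipates per revolution.

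The proofs build on several known ideas. The description of the TASEP by longest paths goes back to Rost [16]. Bounding a random completion time along the critical path of an averaged network is classical [17], [18]. Our energy identity uses the device behind the duality estimate of Pierre and Schmitt [19] for reaction–diffusion equations, and (9) below is an occupation identity of Pitman [20]. The new steps are an inequality for an arbitrary sequence of tasks driven by one signal, and its converse.

Section II defines the model and Section III states the results. Section IV proves the upper bounds, and Section V constructs a gain for every irreversible signal. Section VI treats more general networks.

## II. Problem Formulation for the TASEP

The *signal* $\xi(t)$ is an irreducible continuous-time Markov chain on $\{1,\dots,N\}$ with generator $Q$, started from its stationary distribution $\pi$. For $f,g\in\mathbb R^N$ write
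$$\operatorname{ave}(f):=\sum_a\pi_af_a,\qquad \langle f,g\rangle:=\operatorname{ave}(fg).$$
Products and quotients of vectors are entrywise. The adjoint of $Q$ for this inner product is denoted by $Q^*$. Both $Q$ and $Q^*$ have the constants as kernel and the vectors of average zero as range.

For $a\ne b$ let
$$q_{ab}:=\pi_aQ_{ab},\qquad j_{ab}:=\max\{q_{ab}-q_{ba},0\}.$$
The signal is *reversible*, or satisfies detailed balance, if all $j_{ab}$ vanish. Equivalently, $Q=Q^*$. Let $H_{ba}$ be the mean time to reach $a$ from $b$, and let $H:=\max H_{ba}$. Define
$$\kappa:=\sum_{a\neq b}j_{ab}H_{ba}. \tag{2}$$
This number is zero exactly for reversible signals. It does not change when the signal is sped up.

A *noisy clock* is a signal that moves between neighbors on a cycle of $N\ge3$ states, with positive rates in both directions. Its *affinity* is
$$\mathcal A:=\Big|\log\prod_{a}\frac{Q_{a,a+1}}{Q_{a+1,a}}\Big|.$$
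For a chemical clock, $\mathcal A$ is the free energy dissipated per revolution, in units of $k_BT$ [21].

The TASEP has sites $1,\dots,n$, each holding at most one particle, and bonds $0,\dots,n$. Particles enter site 1 through bond 0, hop from site $i$ to site $i+1$ through bond $i$, and leave site $n$ through bond $n$. When a hop through bond $i$ is possible, it occurs at rate $\lambda_i(\xi(t))$. We assume that $\lambda_i\ge0$ and $\bar\lambda_i:=\operatorname{ave}(\lambda_i)>0$. For $n=1$ and a constant exit rate, the occupation probability given the signal satisfies (1).

The configuration and the signal together form a finite irreducible Markov chain. Let $R$ be its stationary current. If $T_k$ is the exit time of the $k$th particle, starting from the empty lattice, then renewal theory gives
$$T_k/k\to1/R\quad\text{almost surely and in mean.} \tag{3}$$
Let $\bar R$ be the current for the constant rates $\bar\lambda_i$. We call $R/\bar R$ the *gain*.

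## III. Switching Gain of the TASEP

The first result bounds the gain in terms of the signal alone.

**Theorem 1.** *For every signal, every $n\ge1$ and all nonnegative rates with positive means,*
$$R\le(1+\kappa)\bar R .$$
*Moreover, $\kappa\le N-1$, and $\kappa\le\mathcal A$ for a noisy clock.*

Thus a reversible signal never gives a gain above one. No other signal has this property.

**Theorem 2.** *For a finite irreducible Markov signal, the following are equivalent:*

1. *The signal is reversible.*
2. *$R\le\bar R$ for every $n$ and all positive rates $\lambda_0,\dots,\lambda_n$.*

*If the signal is not reversible, then $R>\bar R$ can be achieved with constant entry and exit rates.*

When all mean rates equal one, $\bar R=(n+2)/(4n+2)$ [22]. Reversible switching therefore cannot lift the limiting current above the classical value $1/4$, even if the signal depends on $n$. The next result shows that it usually lowers the current.

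**Theorem 3.** *Suppose that the signal is reversible and the rates are positive.*

1. *$R=\bar R$ if and only if the vectors $\lambda_i/\bar\lambda_i$, $0\le i\le n$, are all equal.*
2. *Let $\delta>0$. Suppose that all rates satisfy $\bar\lambda_i=1$ and $\lambda_i\ge\delta$, and that $\|\lambda_i-\lambda_{i+1}\|_\infty\ge\delta$ for all $i<n$. Then $1/R\ge1/\bar R+c$, where $c>0$ depends only on $Q$ and $\delta$. In particular, for fixed $Q$ and $\delta$, $\limsup_{n\to\infty}R<1/4$.*

**Example 1.** Let $\sigma$ in (1) flip between $\bar\sigma\pm\varepsilon$ at rate $\gamma$. Solving the stationary equations gives
$$R=\frac{\lambda\sigma_e}{\lambda+\sigma_e},\qquad \sigma_e=\bar\sigma-\frac{\varepsilon^2}{\lambda+\bar\sigma+2\gamma},$$
so $R\le\bar R$. Every two-state chain is reversible, so Theorem 1 gives the same inequality on any lattice that flips between any two rate profiles. Independent reversible chains together form a reversible chain. The inequality therefore also holds when each bond has its own two-state defect.

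## IV. Proof of Theorems 1 and 3

### A. A Single Sequence of Tasks

Consider a worker who must perform an amount $W$ of work. After an amount $s$ has been done, the speed is $u_a(s)$ if the signal is in state $a$. Assume that $u$ is piecewise continuous, bounded away from zero, and satisfies $\operatorname{ave}(u(s))=1$. At the averaged speed the job would take time $W$. Let $T(s)$ be the actual time needed for the amount $s$.

The process $\xi(T(s))$ is a Markov chain in the variable $s$, with jump rates $Q_{ab}/u_a(s)$. Write its distribution as $\pi_af_a(s)$. The forward equation and the relation $dT/ds=1/u$ give
$$f'=Q^*(f/u),\qquad f(0)=1,\qquad \mathbb E\,T(W)=\int_0^W\operatorname{ave}(f/u)\,ds. \tag{4}$$
Define
$$\chi(s):=\operatorname{ave}\big((f-u)^2/u\big)\ge0 .$$

**Proposition 4.** *For every such $u$,*
$$(1+\kappa)\,\mathbb E\,T(W)\ \ge\ W+\int_0^W\chi\,ds-\kappa H. \tag{5}$$

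The proof uses two lemmas. Put $p:=f/u\ge0$ and $P(s):=\int_0^sp$. Then (4) becomes
$$f=1+Q^*P,\qquad \mathbb E\,T(W)=\operatorname{ave}(P(W)). \tag{6}$$
Let $m_{ab}:=\min\{q_{ab},q_{ba}\}$, so that $q_{ab}=m_{ab}+j_{ab}$.

**Lemma 5.** *We have*
$$\mathbb E\,T(W)=W+\int_0^W\chi\,ds+\frac14\sum_{a\ne b}m_{ab}\big(P_a(W)-P_b(W)\big)^2-\sum_{a\ne b}j_{ab}\int_0^W(P_a-P_b)\,p_b\,ds. \tag{7}$$

*Proof.* We compute $\langle f,p\rangle$ in two ways. Since $f$ and $u$ both have average one,
$$\langle f,p\rangle=\operatorname{ave}(f^2/u)=1+\chi .$$
Stationarity gives $-\pi_bQ_{bb}=\sum_{a\ne b}q_{ab}$. Hence (6) yields
$$\langle f,p\rangle=\operatorname{ave}(p)+\langle P,Qp\rangle=\operatorname{ave}(p)+\sum_{a\ne b}q_{ab}(P_a-P_b)p_b .$$
Because $m_{ab}$ is symmetric,
$$\sum_{a\ne b}m_{ab}(P_a-P_b)p_b=-\frac12\sum_{a\ne b}m_{ab}(P_a-P_b)(p_a-p_b)=-\frac14\frac{d}{ds}\sum_{a\ne b}m_{ab}(P_a-P_b)^2 .$$
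Equate the two expressions and integrate, using $P(0)=0$. ∎

For a reversible signal the last term in (7) vanishes, and (5) follows. The next lemma bounds that term in general.

**Lemma 6.** *We have*
$$\sum_{a\ne b}j_{ab}\int_0^W(P_a-P_b)\,p_b\,ds\le\kappa\,\big(\mathbb E\,T(W)+H\big).$$

*Proof.* Let $h^a$ be the vector with entries $h^a_b=H_{ba}$, and let $\bar h^a$ be its average. The vector $Qh^a$ equals $-1$ away from $a$ and has average zero. Thus
$$Qh^a=-1+\mathbf 1_{\{a\}}/\pi_a . \tag{8}$$
Pairing (6) with $h^a$ gives
$$P_a=\operatorname{ave}(P)+\langle f,h^a\rangle-\bar h^a . \tag{9}$$
Hitting times obey the triangle inequality, so $h^a-h^b\le H_{ba}$ entrywise. Since $f$ is a probability density,
$$P_a-P_b\le H_{ba}-\bar h^a+\bar h^b=:B_{ab},\qquad\text{and}\qquad B_{ab}\ge0 .$$
Equation (9) also gives $P_b(W)\le\mathbb E\,T(W)+H$. As $p_b\geq0$, the sum in the lemma is at most
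$$\big(\mathbb E\,T(W)+H\big)\sum_{a\ne b}j_{ab}B_{ab}.$$
By stationarity, $\sum_bj_{ab}=\sum_bj_{ba}$ for every $a$. The terms involving $\bar h$ therefore cancel, and $\sum j_{ab}B_{ab}=\kappa$. ∎

Lemmas 5 and 6 prove Proposition 4.

### B. Interacting Tasks

A *task network* is a finite directed acyclic graph. Each vertex $v$ has a work $w_v\ge0$ and a speed vector $\lambda_v\ge0$ with mean $\bar\lambda_v>0$. The works may be random, but they are jointly independent of the signal.

A task starts when all its predecessors have finished, or at time zero if it has none. It finishes at the first time $T_v$ at which the integral of $\lambda_v(\xi(t))$ since its start reaches $w_v$. Let $\bar T_v$ be the finishing time with the same works and the constant speeds $\bar\lambda_v$.

**Proposition 7.** *In every task network,*
$$(1+\kappa)\,\mathbb E[T_v\mid w]\ge\bar T_v-\kappa H .$$

*Proof.* Fix the works, and assume first that all speeds are positive. Call $d_v:=w_v/\bar\lambda_v$ the *nominal duration* of $v$. Then $\bar T_v$ is the largest sum of nominal durations along a directed path ending at $v$. Choose a maximizing path and call it *critical*. It depends on the works but not on the signal.

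Delete all tasks off this path. The finishing time of a task is a nondecreasing function of its starting time, so the deletion cannot increase $T_v$. What remains is a single worker with $W=\bar T_v$. Each task $v'$ on the path contributes an interval of length $d_{v'}$ on which $u=\lambda_{v'}/\bar\lambda_{v'}$. Proposition 4 gives
$$(1+\kappa)\,\mathbb E[T_v\mid w]\ge\bar T_v+\int_0^{\bar T_v}\chi\,ds-\kappa H . \tag{10}$$

If some speeds vanish, add $\varepsilon$ to all of them. This cannot increase any finishing time, and $\bar T_v$ is continuous in $\varepsilon$. Let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 1.* Let task $(i,k)$ be the hop of the $k$th particle through bond $i$. Its predecessors are $(i-1,k)$ and $(i+1,k-1)$, whenever these exist. The first brings the particle to the bond, and the second vacates the target site. Once a hop is possible it stays possible until it occurs.

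Giving $(i,k)$ the speed $\lambda_i$ and an independent unit exponential work therefore constructs the TASEP, with $T_k=T_{(n,k)}$. The same works with speeds $\bar\lambda_i$ construct the averaged TASEP. Take expectations in Proposition 7, divide by $k$, and use (3). This gives $(1+\kappa)/R\ge1/\bar R$.

It remains to bound $\kappa$. Evaluating (8) at $a$ gives
$$\sum_{b\ne a}q_{ab}H_{ba}=1-\pi_a .$$
Since $j_{ab}\le q_{ab}$, summing over $a$ yields $\kappa\le N-1$. The same identity shows that $q_{ab}H_{ba}\le1$.

For a noisy clock, $q_{a,a+1}-q_{a+1,a}$ does not depend on $a$. Orient the cycle so that it is nonnegative. Then
$$\kappa\le\sum_a\Big(1-\frac{q_{a+1,a}}{q_{a,a+1}}\Big)\le\sum_a\log\frac{q_{a,a+1}}{q_{a+1,a}}=\mathcal A. \qquad∎$$

### C. Strict Loss

The term $\int\chi$ in (10) charges a cost whenever the critical path passes between bonds that are modulated differently.

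**Lemma 8.** *Fix $d,\delta>0$, and suppose that $u\ge\delta$ along a path of tasks. Call a pair of consecutive tasks* good *if both nominal durations are at least $d$ and the two values of $u$ differ by at least $\delta$ in the maximum norm. Then $\int\chi\,ds$ is at least $c_0$ times the number of good pairs, where $c_0=c_0(Q,d,\delta)>0$.*

*Proof.* Let $\pi_*:=\min_a\pi_a$. Both $f$ and $u$ are at most $1/\pi_*$. Hence $\chi\ge\pi_*^2\|f-u\|_\infty^2$, and (4) gives $\|f'\|_\infty\le C$ for some $C=C(Q,\delta)>0$.

At the junction of a good pair, $f$ is at distance at least $\delta/2$ from one of the two values of $u$. It remains at distance at least $\delta/4$ on an adjacent interval of length $\min\{d/2,\delta/(4C)\}$ inside the corresponding task. These intervals do not overlap. ∎

*Proof of Theorem 3.* Give task $(i,k)$ the *level* $i+2k$. A directed path from $(0,1)$ to $(n,K)$ is then a walk on $\{0,\dots,n\}$ with steps $\pm1$, indexed by level. It contains $L=n+2K-1$ tasks.

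1) Suppose that $\lambda_i=\bar\lambda_iu$ for all $i$. Then $\int_0^{T_k}u(\xi(t))\,dt=\bar T_k$, and the ergodic theorem and (3) give $R=\bar R$.

Otherwise, choose $i$ with $\lambda_i/\bar\lambda_i\ne\lambda_{i+1}/\bar\lambda_{i+1}$. For a given $k$ put $l=i+2k$, and consider the window of levels $l-n,\dots,l+n+1$. Let $E_k$ be the event that $d_{(i,k)}$ and $d_{(i+1,k)}$ each exceed one plus the sum of all other nominal durations in this window. For all but a bounded number of $k\le K$, the window lies strictly between the first and last levels, and $E_k$ has a probability $\rho>0$ that does not depend on $k$.

Any walk can be changed inside such a window so that it visits both $(i,k)$ and $(i+1,k)$. On $E_k$ this strictly increases its total duration, unless it already visited both. Hence on $E_k$ the critical path contains this pair. By (10) and Lemma 8, with $d=1$ and $\delta$ small,
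$$\mathbb E\,T_K\ge\mathbb E\,\bar T_K+c_0\rho K-O(1).$$
Thus $R<\bar R$.

2) Now the nominal durations are independent unit exponentials. Put $d=2^{-12}$. There are at most $2^L$ paths, and each has $2^L$ subsets of tasks. The probability that some path has at least $L/4$ durations below $d$ is therefore at most $4^Ld^{L/4}=2^{-L}$.

Outside this event the critical path has at least $L/2-1$ good pairs. Equations (3) and (10), with Lemma 8, give $1/R\ge1/\bar R+c_0$. ∎

## V. Proof of Theorem 2

One implication is contained in Theorem 1. For the other, fix a signal that is not reversible. We first build a stretch of bonds whose two crossing times, one in each direction, add up to less than their averaged values. We then turn this saving into extra current.

### A. A Fast Round Trip

For $u\geq0$ with average one, let
$$\operatorname{cov}_u(\varphi,\psi):=\operatorname{ave}(u\varphi\psi)-\operatorname{ave}(u\varphi)\operatorname{ave}(u\psi).$$

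**Lemma 9.** *There are vectors $\varphi,\psi$ and a positive vector $u^0$ with average one such that $Q\varphi=Q^*\psi$ and $\operatorname{cov}_{u^0}(\varphi,\psi)<0$.*

*Proof.* Irreversibility forces $N\ge3$. The equation $Q\varphi=Q^*\psi$ defines a linear bijection $\varphi\mapsto\psi$ modulo constants.

Suppose that $(\varphi_a-\varphi_b)(\psi_a-\psi_b)\ge0$ for all $\varphi$ and all $a\ne b$. Two nonzero linear functionals whose product is never negative are proportional. Hence $\psi_a-\psi_b=r_{ab}(\varphi_a-\varphi_b)$, with $r_{ab}=r_{ba}$ independent of $\varphi$.

Summing around a triangle of states shows that its three coefficients agree. All $r_{ab}$ thus have a common value $r$, and $Q=rQ^*$. The two matrices have the same nonzero diagonal, so $r=1$. This contradicts irreversibility.

The product is therefore negative for some $\varphi,a,b$. If $\pi u$ puts mass $1/2$ on each of $a$ and $b$, then $\operatorname{cov}_u(\varphi,\psi)$ is one quarter of that product. Take a positive $u^0$ close to this $u$. ∎

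For positive rate vectors $\mu_1,\dots,\mu_M$, let $\tau(\mu_1,\dots,\mu_M)$ be the mean time for a lone particle to cross bonds with these rates in this order. The signal starts from $\pi$.

**Proposition 10.** *There are positive $\mu_1,\dots,\mu_M$ such that*
$$\tau(\mu_1,\dots,\mu_M)+\tau(\mu_M,\dots,\mu_1)<2\sum_{i=1}^M1/\bar\mu_i .$$

*Proof.* Take $\varphi,\psi,u^0$ from Lemma 9 and put
$$U(x):=u^0+\beta\sin(x)\,Q\varphi .$$
Then $\operatorname{ave}(U)=1$. Fix $\beta>0$ so small that $U(x)>0$ and $\operatorname{cov}_{U(x)}(\varphi,\psi)<0$ for all $x$.

Choose $g$ with $Qg=u^0-1$, and let $g_0(x):=g+\beta\sin(x)\varphi$. Then $Qg_0=U-1$. For $l=1,2$, define smooth $2\pi$-periodic scalars $c_l$ and vectors $g_l$ by
$$c_l:=\operatorname{ave}(Ug_{l-1}'),\qquad Qg_l=U(c_l-g_{l-1}'),\qquad\operatorname{ave}(g_l)=0 .$$
The equation for $g_l$ is solvable because its right-hand side has average zero. For a real $\theta$, the function $G:=g_0+\theta g_1+\theta^2g_2$ satisfies
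$$\theta G'+\frac{QG+1}{U}=1+\theta c_1+\theta^2c_2+\theta^3g_2' . \tag{11}$$

Let $\hat c_l$ be the mean of $c_l$ over a period. Integrating by parts and using $U'=\beta\cos(x)\,Q^*\psi$ gives
$$\begin{aligned}2\pi\hat c_2&=-\int_0^{2\pi}\langle U',g_1\rangle\,dx=-\int_0^{2\pi}\beta\cos(x)\,\langle\psi,U(c_1-g_0')\rangle\,dx\\&=\int_0^{2\pi}\beta^2\cos^2(x)\operatorname{cov}_{U(x)}(\varphi,\psi)\,dx<0 .\end{aligned} \tag{12}$$

Now let $\theta\neq0$. Consider the worker of Section IV-A with $u(s)=U(\theta s)$ and $W=2\pi K/|\theta|$, where $K$ is a positive integer. Denote the mean finishing time by $t_\theta$. Replacing $\theta$ by $-\theta$ reverses the profile. By (4),
$$\frac d{ds}\langle f(s),G(\theta s)\rangle=\Big\langle f,\ \theta G'+\frac{QG}{U}\Big\rangle .$$
Pair (11) with the probability density $f$ and integrate. This yields
$$t_\theta=W\big(1+\theta\hat c_1+\theta^2\hat c_2+O(|\theta|^3)\big)+O(1),$$
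with constants independent of $K$ and of $0<|\theta|\le1$.

The terms linear in $\theta$ cancel in $t_\theta+t_{-\theta}$. By (12) we may fix $\theta>0$ small, and then $K$ large, so that
$$t_\theta+t_{-\theta}<2W . \tag{13}$$

Finally, we replace this profile by bonds. Put $\Delta:=W/M$ and $\mu_i:=u(i\Delta)/\Delta$, so that $\sum1/\bar\mu_i=W$. Let $f^{i}$ be the density of the signal when the particle crosses bond $i$, with $f^0=1$.

The mean time spent waiting at bond $i$ in signal state $a$ is $\pi_ar_a$, where $(\mu_i-Q^*)r=f^{i-1}$. Also $f^i=\mu_ir$. Therefore
$$f^i=f^{i-1}+\Delta\,Q^*\big(f^i/u(i\Delta)\big),\qquad\tau(\mu_1,\dots,\mu_M)=\Delta\sum_{i=1}^M\operatorname{ave}\big(f^i/u(i\Delta)\big).$$
This is the implicit Euler scheme for the smooth linear system (4). Hence $\tau(\mu_1,\dots,\mu_M)\to t_\theta$ as $M\to\infty$. In the same way $\tau(\mu_M,\dots,\mu_1)\to t_{-\theta}$. The claim follows from (13). ∎

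### B. Slow Entry and Exit

**Lemma 11.** *Fix $n\ge2$ and positive interior rates with $\lambda_1=\lambda_{n-1}\equiv1$. Let $\lambda_0=\lambda_n\equiv\varepsilon$. As $\varepsilon\downarrow0$,*
$$R=\frac{n\varepsilon}{n+1}-\frac{\varepsilon^2}{(n+1)^2}\Big(n(n-1)+\tau(\lambda_1,\dots,\lambda_{n-1})+\tau(\lambda_{n-1},\dots,\lambda_1)\Big)+o(\varepsilon^2).$$

*Proof.* Let $\eta\in\{0,1\}^n$ be the configuration, $|\eta|$ its number of particles, and $\mathbb E_\varepsilon$ the stationary expectation. We have $\mathbb E_\varepsilon(1-\eta_1)=\mathbb E_\varepsilon\eta_n=R/\varepsilon$. Stationarity of $|\eta|^2$ then gives
$$\mathbb E_\varepsilon\big[|\eta|(1-\eta_1-\eta_n)\big]=-R/\varepsilon .$$
Consequently,
$$(n+1)R/\varepsilon=n-\mathbb E_\varepsilon D,\qquad D(\eta):=(n-|\eta|)\eta_1+|\eta|(1-\eta_n). \tag{14}$$

Write the joint generator as $L_0+\varepsilon L_1$, where $L_1$ describes entries and exits. Under $L_0$ the particles end up packed against the right end, and $D$ vanishes on packed configurations. Let $V(\eta,a)$ be the expected time integral of $D$ under $L_0$, starting from $(\eta,a)$. Then $L_0V=-D$, so
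$$\mathbb E_\varepsilon D=\varepsilon\,\mathbb E_\varepsilon L_1V . \tag{15}$$

Every limit point of the stationary law as $\varepsilon\downarrow0$ is invariant for $L_0$. It is thus the product of $\pi$ and a law on the $n+1$ packed configurations. Balance of the flow between $k$ and $k+1$ particles shows that this law is uniform.

By (15), $(n+1)\mathbb E_\varepsilon D/\varepsilon$ therefore tends to the sum of $\operatorname{ave}(V(\eta,\cdot))$ over the outcomes $\eta$ of all entries into, and exits from, packed configurations. We compute this sum.

An entry into the packed configuration with $k\le n-1$ particles launches a lone particle. If $k\le n-2$, it stays at site 1 for mean time one. The first term of $D$ thus contributes $n-k-1$, which is also correct for $k=n-1$. The second term contributes only if $k=0$, and then it equals one until the particle reaches site $n$. Entries contribute in total
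$$\binom n2+\tau(\lambda_1,\dots,\lambda_{n-1}).$$

An exit launches a lone vacancy, which crosses the bonds in reverse order. The same count gives
$$\binom n2+\tau(\lambda_{n-1},\dots,\lambda_1).$$
Substituting in (14) proves the lemma. ∎

To finish the proof of Theorem 2, take $n=M+3$ and the interior rates $1,\mu_1,\dots,\mu_M,1$, with the $\mu_i$ from Proposition 10. The wait at a constant bond is independent of the signal, so the signal still has law $\pi$ after the first bond. The two constant bonds thus add exactly 2 to each crossing time.

Applying Lemma 11 to these rates and to their means gives
$$R-\bar R=\frac{\varepsilon^2}{(n+1)^2}\Big(2\sum_i1/\bar\mu_i-\tau(\mu_1,\dots,\mu_M)-\tau(\mu_M,\dots,\mu_1)\Big)+o(\varepsilon^2).$$
This is positive for small $\varepsilon$. ∎

## VI. Switching Gain of General Networks

Proposition 7 uses neither the geometry of the lattice nor the distribution of the works. This gives the following generalization.

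**Theorem 12.** *Consider task networks driven by a finite irreducible Markov signal, with works independent of the signal.*

1. *If the signal is reversible, then*
$$\mathbb E\,\Phi\big((T_v)_v\big)\ge\mathbb E\,\Phi\big((\bar T_v)_v\big)$$
*for every nonnegative convex function $\Phi$ that is nondecreasing in each coordinate.*
2. *Let $v_k$ be tasks in a sequence of networks driven by the same signal. If $\mathbb E\,T_{v_k}/k\to1/R$ and $\mathbb E\,\bar T_{v_k}/k\to1/\bar R$, with $R,\bar R\in(0,\infty)$, then $R\le(1+\kappa)\bar R$.*

*Proof.* For $\kappa=0$, Proposition 7 gives $\mathbb E[T_v\mid w]\ge\bar T_v$ for every $v$. The conditional Jensen inequality gives part 1. For part 2, take expectations in Proposition 7 and divide by $k$. ∎

This covers the TASEP on a ring and the TASEP with extended particles. In both, a hop waits for the previous hop of the same particle and for a specified hop of the particle ahead. It also covers assembly lines and single-server tandem queues with finite buffers, with arbitrary and possibly dependent service requirements.

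In this generality the bounds $N$ and $1+\mathcal A$ have the right order, up to a logarithm.

**Example 2.** Let a clock with $N\ge6$ states step forward at rate 2 and backward at rate 1, so that $\mathcal A=N\log2$. Put $L:=\lceil\log_2N\rceil+2$. One particle moves on a ring of $N$ sites. It leaves its position $X$ at rate 3 when the lag $\xi-X\bmod N$ lies in $\{1,\dots,L\}$, and waits otherwise. With averaged rates its speed is $3L/N$.

The lag is a Markov chain on a cycle. It increases at rate 2. It decreases at rate 4 from the states $1,\dots,L$, and at rate 1 elsewhere. Let $\rho$ be its stationary law and $F$ its net flow across each edge. The speed of the particle is $1-NF$.

If $F>0$, then $\rho_l\le\rho_{l-1}/2$ for $1\le l\le L$, and so $F\le2\rho_L\le2^{1-L}\le1/(2N)$. The speed is therefore at least $1/2$. The gain is at least $N/(6L)$, which is of order $\mathcal A/\log\mathcal A$.

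## VII. Conclusion

For finite irreducible Markov signals, constant rates are optimal on every open TASEP exactly when the signal satisfies detailed balance. An irreversible signal gives a gain on some lattice, and $1+\kappa$ limits that gain. The construction in Section V establishes the sign of the effect. It does not show that the gain on an open lattice is large.

One-way motion is essential. When backward motion is allowed, even a two-state signal can drive a current in a system whose averaged version carries none [23].

Several questions are not answered here. An exactly periodic signal is a limit of noisy clocks with $\mathcal A\to\infty$, where our bound gives no information. In particular, we do not determine whether an irreversible or periodic signal with unit mean rates can lift the current of a long TASEP above $1/4$. We also do not know whether the current always increases with the speed of a reversible signal, as it does in Example 1.

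## References

[1] M. Sadeghi, M. A. Al-Radhawi, M. Margaliot, and E. D. Sontag, "No switching policy is optimal for a positive linear system with a bottleneck entrance," arXiv:1905.08872, 2019.

[2] G. Katriel, "Optimality of constant arrival rate for a linear system with a bottleneck entrance," *Systems Control Lett.*, vol. 138, 2020.

[3] R. Ofir, T. Kriecherbauer, L. Grüne, and M. Margaliot, "On the gain of entrainment in the $n$-dimensional ribosome flow model," *J. R. Soc. Interface*, vol. 20, 2023.

[4] R. Massas and M. Margaliot, "On the cost of entrainment in protein translation," arXiv:2607.25435, 2026.

[5] H. Zhou, "Gain of entrainment in ribosome flow models with nonlinear steric hindrance: global rigidity and dimension-induced gain," arXiv:2610.10602, 2026.

[6] R. Katz, T. Kriecherbauer, L. Grüne, and M. Margaliot, "On the gain of entrainment in a class of weakly contractive bilinear control systems," *SIAM J. Control Optim.*, vol. 62, 2024.

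[7] V. Popkov, M. Salerno, and G. M. Schütz, "Asymmetric simple exclusion process with periodic boundary driving," *Phys. Rev. E*, vol. 78, 2008.

[8] C. Arita, M. E. Foulaadvand, and L. Santen, "Signal optimization in urban transport: a totally asymmetric simple exclusion process with traffic lights," *Phys. Rev. E*, vol. 95, 2017.

[9] F. Turci, A. Parmeggiani, E. Pitard, M. C. Romano, and L. Ciandrini, "Transport on a lattice with dynamical defects," *Phys. Rev. E*, vol. 87, 2013.

[10] B. Waclaw, J. Cholewa-Waclaw, and P. Greulich, "Totally asymmetric exclusion process with site-wise dynamic disorder," *J. Phys. A*, vol. 52, 2019.

[11] S. M. Ross, "Average delay in queues with non-stationary Poisson arrivals," *J. Appl. Probab.*, vol. 15, 1978.

[12] T. Rolski, "Queues with non-stationary input stream: Ross's conjecture," *Adv. Appl. Probab.*, vol. 13, 1981.

[13] S. Fond and S. M. Ross, "A heterogeneous arrival and service queueing loss model," *Naval Res. Logist. Quart.*, vol. 25, 1978.

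[14] D. P. Heyman, "On Ross's conjectures about queues with non-stationary Poisson arrivals," *J. Appl. Probab.*, vol. 19, 1982.

[15] C.-S. Chang, X. Chao, and M. Pinedo, "Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture," *Adv. Appl. Probab.*, vol. 23, 1991.

[16] H. Rost, "Non-equilibrium behaviour of a many particle process: density profile and local equilibria," *Z. Wahrsch. Verw. Gebiete*, vol. 58, 1981.

[17] D. R. Fulkerson, "Expected critical path lengths in PERT networks," *Oper. Res.*, vol. 10, 1962.

[18] F. Baccelli and Z. Liu, "Comparison properties of stochastic decision free Petri nets," *IEEE Trans. Automat. Control*, vol. 37, 1992.

[19] M. Pierre and D. Schmitt, "Blowup in reaction-diffusion systems with dissipation of mass," *SIAM J. Math. Anal.*, vol. 28, 1997.

[20] J. W. Pitman, "Occupation measures for Markov chains," *Adv. Appl. Probab.*, vol. 9, 1977.

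[21] A. C. Barato and U. Seifert, "Coherence of biochemical oscillations is bounded by driving force and network topology," *Phys. Rev. E*, vol. 95, 2017.

[22] B. Derrida, M. R. Evans, V. Hakim, and V. Pasquier, "Exact solution of a 1D asymmetric exclusion model using a matrix formulation," *J. Phys. A*, vol. 26, 1993.

[23] R. D. Astumian and M. Bier, "Fluctuation driven ratchets: molecular motors," *Phys. Rev. Lett.*, vol. 72, 1994.
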